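# The Exact Almost Complete Rate of Modal Regression with a Functional Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional mode at a fixed point of a semi-metric space from independent observations. On a known interval, the target density is bounded and unimodal, with a power-type lower bound on its slope. The conditional distribution function, or the conditional density, has a given modulus of continuity in the covariate. For every covariate law that charges the balls around the point, and every nondegenerate class of this kind, we find the minimax almost complete rate together with its exact constant. An explicit estimator that uses the parameters of the class attains it and comes with a finite-sample confidence interval. A second estimator uses none of these parameters and attains the rate up to a constant factor. We also revisit the local linear quantile estimator of Almulhim, Alamari, Laksaci and Kaid. Under their conditions, with a stationary mode, we raise the exponent of its stochastic term from 1/4 to 1/3 and reduce its smoothing bias. A counterexample shows that their covariate bias term needs a correction, which we supply.

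**Keywords:** functional data; conditional mode; almost complete convergence; exact minimax constant; adaptive estimation; quantile regression

**MSC:** 62G05; 62G08; 62G20; 62G35; 62R10

## 1. Introduction

When the law of a response given a curve is skewed or heavy-tailed, its mode is a natural predictor. In nonparametric functional statistics, the accuracy of such predictors is usually described by an almost complete (a.co.) rate involving the small ball probability of the covariate [2].

Ref. [3] obtained such a rate for the maximizer of a kernel conditional density estimator. Rates in $L^p$ were given in [4] and asymptotic normality in [5]. Local linear versions appear in [6] and, for truncated data, in [7]. Another approach minimizes the derivative of the conditional quantile function. For linear quantile models, Ref. [8] found cube root asymptotics and Ref. [9] studied a smoothed version. The approach was carried to functional data in [10]. Almulhim, Alamari, Laksaci and Kaid [1] combined it with local linear fitting. They assume a $C^3$ quantile function with positive third derivative, and a conditional distribution function that is $b$-Hölder in the covariate. Their Theorem 1 states that

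$$\widehat{MR}-\theta=O(f_n^{b/2})+O(h_n^{1/2})+O_{a.co.}\Big(\Big(\frac{\log n}{nh_n^2\alpha(f_n)}\Big)^{1/4}\Big).\tag{1}$$

Here $\theta$ is the conditional mode, $\alpha$ is the small ball probability, and $f_n,h_n$ are bandwidths ($h_n$ is their $b_n$).

These works analyze particular estimators. Without covariates, more is known about optimality. The minimax order is $n^{-1/5}$ for a quadratic peak [11]; see [12] for other peak shapes and [13] for smoother densities. Ref. [14] gives sharp constants for detecting that a density increases, and Ref. [15] gives finite-sample confidence sets for a mode. We know of no exact minimax constant for the conditional mode with a functional covariate.

Our main result, Theorem 1, provides one for bounded densities that are unimodal on a known interval and have a power-type lower bound on their slope. We define an explicit radius $t_n$. One estimator, which knows the parameters of the class, has error at most $ct_n$ almost completely for every $c>1$. If the class is nondegenerate, no estimator achieves this throughout the class for any $c<1$. Neither differentiability nor regularity of $\alpha$ is needed. Theorem 2 attains the order $t_n$ without knowing the parameters. Theorem 3 sharpens and corrects (1) for the estimator of [1] itself, under smoothness and design conditions of the kind used there.

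Several ingredients come from earlier work. The linear score on a window is that of [14], and clipping a score to protect a test against a neighborhood of laws is due to Huber [16]. Estimation by bisection over tests comes from [11,17]. Korostelev [18] used a large deviation criterion to obtain exact constants in nonparametric regression. Our adaptive rule combines interval trimming [12,19] with the device of adding neighbors until a comparison is significant [20]. The exponent 1/3 is the one found in [8] for linear models.

Section 2 defines the estimators and Section 3 gives the results. Section 4 discusses their scope, and Section 5 evaluates $t_n$. Auxiliary results are proved in Appendix A.

## 2. The Conditional Mode and Its Estimators

Let $(F_i,R_i)$, $1\le i\le n$, with $n\ge3$, be independent copies of $(F,R)$, where $R$ is real and $F$ lies in a semi-metric space $(\mathcal H,m)$. Fix $x\in\mathcal H$, and put $m_i=m(x,F_i)$ and $\alpha(r)=\mathbb P(m_1\le r)$. Write $D(\cdot|z)$ for the distribution function of $R$ given $F=z$, and $d(\cdot|z)$ for its density when it exists. We estimate the mode $\theta$ of $d(\cdot|x)$ on a known interval $S=[s_-,s_+]$ of length $|S|=2a$.

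**The score estimator.** Fix $\gamma\ge1$ and $\kappa,\Lambda>0$, and put $M(u)=\kappa|u|^\gamma/\gamma$. Fix $k\in\{0,1\}$ and a nondecreasing function $\omega$, positive on $(0,\infty)$, with $\omega(0)=\omega(0+)=0$. These parameters will describe the model. For $t>0$ let

$$g_t(u)=\tfrac12[M(t+u)-M(t-u)]\,\mathbf 1_{|u|<t}.$$

For $e\ge0$ define the odd score

$$\phi_{t,e}=\begin{cases}\operatorname{sgn}(g_t)\min(|g_t|,\tau),&k=0,\\ \operatorname{sgn}(g_t)(|g_t|-e)_+,&k=1,\end{cases}$$

where $\tau$ is the smallest nonnegative number with $\int_0^t(g_t-\tau)_+\le2e$. By scaling,

$$V(t,e):=\int\phi_{t,e}^2=\kappa^2t^{2\gamma+1}\,G\Big(\frac e{\kappa t^{\gamma+1-k}}\Big).\tag{2}$$

The function $G$ depends only on $\gamma$ and $k$. It is continuous, nonincreasing, and positive exactly on a bounded interval $[0,e_*)$.

Let $J=\lceil\log_2n\rceil$ and $p\in(0,1)$. Let $\hat t$ be the positive solution, unique by (2), of

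$$\frac{\sum_{i}V(t,\omega(m_i))}{2\Lambda+\frac43M(2t)}=\log\frac{2J}p.\tag{3}$$

If $\hat t\ge a$, let $\hat\theta$ be the center of $S$. Otherwise put

$$\Psi(y)=\sum_{i=1}^n\phi_{\hat t,\omega(m_i)}(R_i-y).$$

Bisect $[s_-+\hat t,s_+-\hat t]$ a total of $J$ times, keeping the right half when $\Psi$ is positive at the midpoint and the left half otherwise. Then $\hat\theta$ is the midpoint of the last interval.

**The adaptive estimator.** Order the data by $m_i$, breaking ties by index, and start from $S$. Cut the current interval into six consecutive open cells of equal length $h$. Let $N_j(\ell)$ count the responses in cell $j$ among the first $\ell$ observations, and put

$$Y_j(\ell)=\sqrt{N_j(\ell)+\ell h/|S|}.$$

Find the smallest $\ell\le n$, and then the smallest $j\in\{2,4\}$, with $|Y_{j+1}(\ell)-Y_j(\ell)|>6\sqrt{\log n}$. Remove the first sixth of the interval if this difference is positive, and the last sixth otherwise. Repeat until no such $\ell$ exists or $\lceil2\log n\rceil$ removals have been made. The final midpoint is $\tilde\theta$.

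**The local linear estimator of [1].** Let $Q$ be the quantile function of $D(\cdot|x)$, let $[q_-,q_+]=D(S|x)$, and put $v_i=(1,m_i/f_n)^\top$. With $L_q(u)=u(q-\mathbf 1_{u<0})$, let $\widehat Q(q)$ be the first coordinate of a minimizer $\hat\beta(q)$ of

$$\sum_iK(m_i/f_n)\,L_q(R_i-v_i^\top\beta).$$

Then $\widehat{MR}=\widehat Q(\hat q)$, where $\hat q$ minimizes $\widehat Q(q+h_n)-\widehat Q(q-h_n)$ over $[q_-,q_+]$.

## 3. Main Results

The letters $C,C'$ stand for positive constants that do not depend on $n$ and may change between lines. We write $U_n=O_{a.co.}(u_n)$ when $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C$. Our conditions are the following.

**(H1)** $\alpha(r)>0$ for all $r>0$.

**(H2)** On $S$, the law $D(\cdot|x)$ has a density $d(\cdot|x)\le\Lambda$. For some $\theta\in S$, the function $d(y|x)+M(y-\theta)$ is nondecreasing on $\{y\in S:y<\theta\}$ and nonincreasing on $\{y\in S:y>\theta\}$.

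**(H3)** For all $z\in\mathcal H$ and $y\in S$,

$$|D(y|z)-D(y|x)|\le\omega(m(x,z))\ \text{ if }k=0,\qquad |d(y|z)-d(y|x)|\le\omega(m(x,z))\ \text{ if }k=1.$$

For a differentiable density, (H2) says that it rises to $\theta$ and then falls, with $|d'(y|x)|\ge\kappa|y-\theta|^{\gamma-1}$. Cusps and jumps are also allowed.

The hypotheses of [1] imply (H1)–(H3) with $\gamma=2$, $k=0$, $\omega(r)=Lr^b$ and suitable constants. Indeed $d'(Q(q)|x)=-Q''(q)/Q'(q)^3$, and there $Q'$ and $Q'''$ are continuous and positive on $[q_-,q_+]$. Their local Hölder condition becomes global when $L$ is enlarged. The case $k=1$ is the kind of condition used in [3].

Fix the law of $F$, and let $\mathcal P$ be the class of laws of $(F,R)$ with this marginal that satisfy (H2) and (H3). Define $t_n$ by

$$nI(t_n)=\log n,\qquad I(t)=\frac{\mathbb E\,V(t,\omega(m_1))}{2\Lambda}.\tag{4}$$

By (H1) and (2), $I(t)/t^{2\gamma+1}$ is continuous, positive, bounded and nondecreasing. Hence $t_n$ is well defined, decreases to $0$, and satisfies $t_n\ge C'n^{-1/3}$. Moreover,

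$$I(ct)\ge c^3I(t)\quad(c\ge1),\qquad I(ct)\le c^3I(t)\quad(0<c\le1).\tag{5}$$

For $\gamma=2$, let $\mathcal P_{sm}$ consist of the laws in $\mathcal P$ for which $d(\cdot|x)$ is positive and $C^2$ on $S$, with $d''\le-\kappa$ and an interior mode. For these laws $Q$ is $C^3$ and $Q'''=(3d'^2-dd'')/d^5>0$ on $[q_-,q_+]$.

**Theorem 1.** *Assume (H1).*

*(i) For every $P\in\mathcal P$, $n\ge3$ and $p\in(0,1)$,*
$$P\big(|\hat\theta-\theta|>\hat t+|S|/n\ \big|\ F_1,\dots,F_n\big)\le p.$$

*(ii) Take $p=1/(n\log^2n)$. For every $c>1$,*
$$\sum_n\sup_{P\in\mathcal P}P(|\hat\theta-\theta|>ct_n)<\infty.$$

*(iii) Suppose that $M(a)<\Lambda$ and $2\kappa a^{\gamma+1}<\gamma+1$. For every $c\in(0,1)$ and every sequence of estimators $T_n$, there is a single $P\in\mathcal P$ with*
$$\sum_nP(|T_n-\theta|>ct_n)=\infty.$$

*(iv) Suppose that $\gamma=2$, $\kappa a^2/2<\Lambda$ and $2a\Lambda-\kappa a^3/3<1$. For every $c\in(0,1)$ and every sequence $T_n$,*
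$$\sum_n\sup_{P\in\mathcal P_{sm}}P(|T_n-\theta|>ct_n)=\infty.$$

We call the class nondegenerate when the two inequalities in (iii) hold. Their non-strict forms are necessary for $\mathcal P$ to be nonempty, because (H2) forces $d(y|x)\ge M(a')-M(y-\theta)$ on a side of $\theta$ of length $a'$.

**Proof of Theorem 1.** We use Lemmas 1–3, stated after the proof.

*(i)* Condition on the covariates and write $t=\hat t$. The case $t\ge a$ is trivial. We recall Bernstein's inequality [21, Chapter 2]: for independent $X_i\le B$ with $\sum\mathbb EX_i^2\le v$,

$$\mathbb P\Big(\sum(X_i-\mathbb EX_i)\ge s\Big)\le\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).$$

Put $W=\sum_iV(t,\omega(m_i))$, and let $y\le\theta-t$ lie in the initial interval. Apply the inequality to the summands of $-\Psi(y)$, with $s=W$ and $B=M(2t)/2$. Lemma 1 and (3) give

$$P(\Psi(y)\le0)\le\exp\Big(-\frac W{2\Lambda+\frac43M(2t)}\Big)=\frac p{2J}.$$

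The same bound holds for $P(\Psi(y)\ge0)$ when $y\ge\theta+t$.

The initial interval meets $[\theta-t,\theta+t]$. Suppose the last one does not. Let $[l,r]$ be the last interval that does, and let $y$ be its midpoint. There are two cases:

- $l<y<\theta-t\le r$ and $\Psi(y)\le0$;
- $l\le\theta+t<y<r$ and $\Psi(y)>0$.

At each depth, at most one dyadic interval has $l<\theta-t\le r$, and at most one has $l\le\theta+t<r$. These intervals do not depend on the responses. A union bound over at most $2J$ points bounds the failure probability by $p$. The last interval has length at most $|S|/n$, which proves (i).

*(ii)* Take $1<c_1<c$. The sum $\sum_iV(c_1t_n,\omega(m_i))$ has independent terms in $[0,Ct_n^{2\gamma+1}]$. By (5), its mean is at least $2\Lambda c_1^3\log n$. By Chernoff's bound it exceeds $2\Lambda c_1^2\log n$, except with probability at most $\exp(-C'\log n/t_n^{2\gamma+1})$. This is summable and depends only on the law of $F$. Since $\log(2J/p)\sim\log n$, on the complementary event $\hat t\le c_1t_n$ for large $n$. Now apply (i), noting that $1/n=o(t_n)$.

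*(iii)* Call $P\in\mathcal P$ *regular* if:

- every conditional law has a density on $S$ and spreads its remaining mass uniformly on $(s_+,s_++1)$;
- $\theta$ is interior, and $d(\cdot|x)$ is continuous at $\theta$ with value $\Lambda$;
- $\inf_Sd(\cdot|x)>0$ and $\int_Sd(\cdot|x)<1$;
- (H3) holds with $\lambda\omega$ in place of $\omega$, for some $\lambda<1$.

Regular laws exist. Center $S$ at $0$ and take $d(y|z)=\Lambda-M(y)-c_0\mathbf 1_{|y|>a_0}$ for all $z$, with $a_0$ small and $c_0$ slightly below $\Lambda-M(a)$.

Choose $c_1\in(c,1)$ and $\eta\in(0,1/4]$ with $(1-\eta)c_1>c$ and $\zeta:=(1+\eta)^6c_1^3<1$. Given a regular $P^\circ$ and $r>0$, apply Lemma 2 with $t=c_1t_N$ and $N\to\infty$. For $N\le n\le(1+\eta)N$, the modes of $P_\pm$ are more than $2ct_n$ apart. By (5) and (7),

$$n\sigma^2/2\le(1+\eta)^4c_1^3(1+o(1))\log N.$$

Lemma 3 therefore gives, uniformly in these $n$,

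$$P_+(|T_n-\theta(P_+)|>ct_n)+P_-(|T_n-\theta(P_-)|>ct_n)\ge N^{-\zeta-o(1)}.\tag{6}$$

The sum of the right side over these $n$ tends to infinity.

Put $\Sigma_N(P)=\sum_{3\le n\le N}P(|T_n-\theta(P)|>ct_n)$ and

$$\operatorname{dist}(P,P_1)=\|P-P_1\|_{TV}+|\theta(P)-\theta(P_1)|+\sup_S|d_P(\cdot|x)-d_{P_1}(\cdot|x)|.$$

Each $\Sigma_N$ is lower semicontinuous for this distance, by Fatou's lemma. Also $\operatorname{dist}(P_\pm,P^\circ)\le\mathbb P(0<m_1\le r)+o(1)$. So every regular law has arbitrarily close regular laws with arbitrarily large partial sums, and these differ from it only on an arbitrarily small ball around $x$.

We can thus choose inductively regular laws $P_j$, integers $N_j$ and numbers $0<\varepsilon_j\le\varepsilon_{j-1}/2$ such that:

- $\Sigma_{N_j}>j$ at every law within distance $2\varepsilon_j$ of $P_j$;
- $\operatorname{dist}(P_{j+1},P_j)\le\varepsilon_j$;
- $P_{j+1}$ and $P_j$ have the same conditional laws where $m(x,z)>1/j$.

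Where $m(x,z)>0$, the conditional laws are eventually constant. Where $m(x,z)=0$, their densities converge uniformly. The modes converge too. Conditions (H2) and (H3) pass to the limit, which is a law $P\in\mathcal P$ within $2\varepsilon_j$ of each $P_j$. Hence $\Sigma_{N_j}(P)>j$ for all $j$.

*(iv)* The last part of Lemma 2 gives (6) for a pair in $\mathcal P_{sm}$. Take $n=N$ and sum over $N$. □

**Lemma 1.** *Assume (H2) and (H3). Let $[y-t,y+t]\subset S$, $e=\omega(m(x,z))$ and $X=\phi_{t,e}(R-y)$. Then*
$$\mathbb E[X^2|F=z]\le\big(\Lambda+\tfrac12M(2t)\big)V(t,e).$$
*Moreover, $\mathbb E[X|F=z]\ge V(t,e)$ if $y\le\theta-t$, and $\mathbb E[X|F=z]\le-V(t,e)$ if $y\ge\theta+t$.*

**Lemma 2.** *Let $P^\circ$ be regular, $\eta\in(0,1)$ and $r>0$. For all small $t$ there are regular laws $P_\pm$ with modes $\theta(P^\circ)\pm(1-\eta)t$ and the same conditional laws as $P^\circ$ where $m(x,z)>r$. As $t\to0$, their densities at $x$ converge uniformly to that of $P^\circ$. With $\bar P=(P_++P_-)/2$,*

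$$dP_\pm=(1\pm\xi)\,d\bar P,\qquad\sup|\xi|\to0,\qquad\sigma^2:=\int\xi^2d\bar P\le(2+o(1))\,I((1+\eta)t).\tag{7}$$

*Under the conditions of Theorem 1(iv), there are also pairs in $\mathcal P_{sm}$ that satisfy (7) and have modes $2(1-\eta)t$ apart.*

**Lemma 3.** *Let $dP_\pm=(1\pm\xi)d\bar P$ be probability measures, with $|\xi|\le\eta\le1/4$ and $\sigma^2=\int\xi^2d\bar P$. For every event $A$,*
$$P_+^{\otimes n}(A)+P_-^{\otimes n}(A^c)\ge\frac\eta4\exp\Big(-2\sqrt{n\sigma^2/\eta}-(1+\eta)^2\,\frac{n\sigma^2}2\Big).$$

The estimator $\tilde\theta$ uses only $S$, the distances $m_i$ and the responses. The next result therefore applies to all the classes at once.

**Theorem 2.** *Assume (H1). For every choice of $\gamma,\kappa,\Lambda,k,\omega$, there is $C$ such that*
$$\sum_n\sup_{P\in\mathcal P}P(|\tilde\theta-\theta|>Ct_n)<\infty.$$

**Proof of Theorem 2.** By (2) and (4), the number of indices with $\omega(m_i)\le e_*\kappa t_n^{\gamma+1-k}$ has mean at least $2C'\log n/t_n^{2\gamma+1}$. By Chernoff's bound, outside events with summable probabilities,

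$$\#\{i:\omega(m_i)\le e_*\kappa t_n^{\gamma+1-k}\}\ge C'\log n/t_n^{2\gamma+1}.\tag{8}$$

Condition on covariates satisfying (8).

Let $N$ be a sum of independent Bernoulli variables, with mean $\mu$. Chernoff's bound and the inequality $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$ give

$$\mathbb P\big(|\sqrt N-\sqrt\mu|>2\sqrt{\log n}\big)\le2n^{-4}.$$

The procedure can examine only intervals from a deterministic family of size at most $2^{\lceil2\log n\rceil}\le2n^{1.4}$. So, except with probability $16n^{-1.6}$, none of the counts it can use has such a deviation.

Let $\pi_j$ be the mass of cell $j$ under $D(\cdot|x)$, and put $Y_j^0(\ell)=\sqrt{\ell(\pi_j+h/|S|)}$. Let $m_{(\ell)}$ be the $\ell$-th smallest distance. By (H3), the mean of $N_j(\ell)$ is within $2\ell\omega(m_{(\ell)})h^k$ of $\ell\pi_j$. Hence

$$|Y_j(\ell)-Y_j^0(\ell)|\le2\sqrt{\log n}+\omega(m_{(\ell)})h^k\sqrt{\ell|S|/h}.\tag{9}$$

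One of the pairs of cells $(2,3)$ and $(4,5)$ lies on one side of $\theta$. For this pair, (H2) and convexity of $M$ give $|\pi_{j+1}-\pi_j|\ge hM(h)$. Both masses are at most $\Lambda h$. Thus $|Y^0_{j+1}-Y_j^0|>12\sqrt{\log n}$ at $\ell=\ell_h:=\lceil C_0\log n/h^{2\gamma+1}\rceil$, for a large constant $C_0$.

Suppose that $h\ge C_1t_n$, with $C_1$ large. Then $\ell_h$ is at most the count in (8). For $\ell\le\ell_h$, the last term of (9) is at most

$$C(t_n/h)^{\gamma+1-k}\sqrt{\log n}\le\sqrt{\log n}.$$

So some comparison is significant at an index $\ell\le\ell_h$, and the first such comparison has the sign of $\pi_{j+1}-\pi_j$. By unimodality, the removal keeps $\theta$ in the interval.

The procedure therefore reaches an interval that contains $\theta$ and has length at most $\max\{6C_1t_n,|S|(5/6)^{2\log n}\}$. This is $O(t_n)$, since $(5/6)^{2\log n}\le n^{-1/3}$. All later intervals lie inside it. □

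We turn to $\widehat{MR}$. Put $\epsilon_n=\log n/(n\alpha(f_n))$ and $\delta_n=f_n^b$.

**(H4)** $Q$ is $C^3$ near $[q_-,q_+]\subset(0,1)$, with $Q'>0$ and $Q'''>0$. Also $Q''(q_M)=0$ for some $q_M\in[q_-,q_+]$, so that $\theta=Q(q_M)$.

**(H5)** The functions $D(\cdot|z)$ are continuous. For $y$ in a neighborhood of $S$, the first inequality of (H3) holds with $\omega(r)=Lr^b$. If $k=1$, so does the second.

**(H6)** $K$ is bounded and nonnegative, and vanishes on $(1,\infty)$. The smallest eigenvalue of $\mathbb E[K(m_1/f_n)v_1v_1^\top]/\alpha(f_n)$ stays bounded away from zero.

**(H7)** $f_n\to0$, $h_n\to0$ and $\epsilon_n/h_n\to0$.

For $k=0$, these are the conditions used in [1]. Its proof uses $Q''(q_M)=0$ and levels slightly outside $[q_-,q_+]$. Its conditions (B1) and (B3) serve to give the matrix in (H6) a positive definite limit, and we read them in that sense.

**Theorem 3.** *Under (H1) and (H4)–(H7),*

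$$\widehat{MR}-\theta=O(B_n)+o(h_n)+O_{a.co.}\Big(\min\Big\{\Big(\frac{\epsilon_n}{h_n^2}\Big)^{1/3},\Big(\frac{\epsilon_n}{h_n}\Big)^{1/4}\Big\}\Big),$$

*where $B_n=(f_n^b/h_n)^{1/2}$ if $k=0$, and $B_n=\min\{f_n^{b/2},f_n^b/h_n\}$ if $k=1$.*

**Proof of Theorem 3.** Drop the index $n$. Put $\Delta(q)=Q(q+h)-Q(q-h)$, $\mathcal E=\widehat Q-Q$ and $s=|\hat q-q_M|$. By (H4), $\Delta''\ge C'h$ on $[q_-,q_+]$ and $\Delta'(q_M)=o(h^2)$. The definition of $\hat q$ then gives

$$C'hs^2-o(h^2)s\le\Delta(\hat q)-\Delta(q_M)\le\big|\mathcal E(\hat q+h)-\mathcal E(\hat q-h)-\mathcal E(q_M+h)+\mathcal E(q_M-h)\big|.$$

The four terms can be paired at distance $s$ or at distance $2h$. Proposition 1 below, applied on an interval slightly larger than $[q_-,q_+]$, yields

$$hs^2\le o(h^2)s+C\Big(\sqrt{\epsilon(s\wedge h)}+\epsilon+\delta(s\wedge h)^k\Big).$$

One of the four terms on the right is at least $hs^2/4$. The four cases give, in order,

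$$s=o(h),\qquad s\le C\min\{(\epsilon/h^2)^{1/3},(\epsilon/h)^{1/4}\},\qquad s\le C(\epsilon/h)^{1/2},\qquad s\le CB_n.$$

The third bound is dominated by the second because $\epsilon/h\to0$. Finally, $|\widehat{MR}-\theta|\le Cs+|\mathcal E(\hat q)|\le Cs+C(\sqrt\epsilon+\delta)$, and the last term is dominated as well. □

**Proposition 1.** *Let $\mathcal Q\subset(0,1)$ be a compact interval near which $Q$ is $C^2$ with $Q'>0$. Assume (H1), (H6), (H7), and (H5) with $Q(\mathcal Q)$ in place of $S$. Put $\psi(s)=\sqrt{\epsilon_ns}+\epsilon_n+\delta_ns^k$, with $0^0=1$. Outside events with summable probabilities, for all $q,q'\in\mathcal Q$,*
$$|\mathcal E(q)|\le C(\sqrt{\epsilon_n}+\delta_n),\qquad|\mathcal E(q)-\mathcal E(q')|\le C\psi(|q-q'|).$$

When $k=0$, the term $B_n$ cannot be replaced by the term $f_n^{b/2}$ of (1).

**Proposition 2.** *There are a fixed law and bandwidths satisfying (H1) and (H4)–(H7) with $k=0$, such that $\inf_{(0,1)}Q'''>0$ and $D(y|z)$ is Lipschitz in $z$ uniformly in $y$. For them, the three rates in (1) tend to zero, but $\widehat{MR}$ does not converge to $\theta$ in probability.*

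## 4. On the Scope of the Results

- **Comparison with the existing rate.** Theorem 3 replaces $O(h_n^{1/2})$ by $o(h_n)$ and the exponent 1/4 by 1/3. This is enough to reach the optimal order. Let $\gamma=2$ and $\omega(r)=Lr^b$, and choose $h_n=t_n$ and $Lf_n^b=\kappa t_n^{3-k}$. Since $e_*\le1$ (Section 5), Equation (4) gives $\epsilon_n\le Ct_n^5$. Hence $\widehat{MR}-\theta=O_{a.co.}(t_n)$ whenever (H4)–(H6) hold for this bandwidth.

- **On the bias term.** The proof in [1] divides the whole quantile error by $h_n$ before taking a square root. It therefore leads to $(f_n^b/h_n)^{1/2}$, and Proposition 2 shows that the factor $h_n^{-1/2}$ cannot simply be dropped. By Theorem 3, the printed term is valid if the conditional density is also Hölder in the covariate.

- **On the limits of the results.** The exact constant and the confidence interval require $\gamma,\kappa,\Lambda,k,\omega$, though not the law of $F$. For $\tilde\theta$ we claim only the optimal order. Optimality is meant over the stated classes. Faster rates are possible at particular laws or with more smoothness in the response variable [9,13].

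## 5. Computation of the Optimal Radius

Let $\gamma=2$ and $\omega(r)=Lr^b$, so that $g_t(u)=\kappa tu$ on $(-t,t)$. For $k=0$, the score is proportional to Huber's function with threshold $(t-2\sqrt{e/(\kappa t)})_+$, set to zero outside the window. Responses attached to more distant curves are thus clipped more strongly. Integration gives

$$G(e)=\tfrac23(1-2\sqrt e)_+^2(1+4\sqrt e)\quad(k=0),\qquad G(e)=\tfrac23(1-e)_+^3\quad(k=1).$$

So $e_*=1/4$ for $k=0$ and $e_*=1$ for $k=1$. By Fubini's theorem,

$$I(t)=\frac{\kappa^2t^5}{2\Lambda}\int_0^{e_*}\alpha\big((e\kappa t^{3-k}/L)^{1/b}\big)\,|G'(e)|\,de.\tag{10}$$

### 5.1. Polynomial Small Ball Probabilities

If $\alpha(r)\sim Ar^{b\nu}$ with $\nu>0$, then (10) gives

$$t_n\sim\Big[\frac{(\nu+1)(2\nu+3)\Lambda(4L)^\nu}{A\kappa^{2+\nu}}\,\frac{\log n}n\Big]^{1/(5+3\nu)}\qquad(k=0),$$

$$t_n\sim\Big[\frac{(\nu+1)(\nu+2)(\nu+3)\Lambda L^\nu}{2A\kappa^{2+\nu}}\,\frac{\log n}n\Big]^{1/(5+2\nu)}\qquad(k=1).$$

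After optimizing the bandwidths in (1), the exponents of $\log n/n$ compare as follows.

| Hölder condition on | From (1) | Optimal |
|---|---|---|
| distribution function | $1/(8+4\nu)$, with the corrected bias | $1/(5+3\nu)$ |
| density | $1/(8+2\nu)$, as printed | $1/(5+2\nu)$ |

### 5.2. Exponential Small Ball Probabilities

Suppose that $\log\alpha(r)\sim-Ar^{-\nu}$, as for many Gaussian processes. Then (10) gives $\log I(t)\sim-A(e_*\kappa t^{3-k}/L)^{-\nu/b}$. Hence

$$t_n\sim\Big(\frac{4L}\kappa\Big)^{1/3}\Big(\frac A{\log n}\Big)^{b/(3\nu)}\ (k=0),\qquad t_n\sim\Big(\frac L\kappa\Big)^{1/2}\Big(\frac A{\log n}\Big)^{b/(2\nu)}\ (k=1).$$

## Appendix A. Proofs of the Auxiliary Results

**Proof of Lemma 1.** Write $g,\phi,V$ for $g_t,\phi_{t,e},V(t,e)$, and put $\bar g=\sup|g|=M(2t)/2$. We may assume that $\phi\not\equiv0$. For the mean we treat $y\le\theta-t$, the other case being symmetric. For $0<u<t$, (H2) and convexity give

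$$d(y+u|x)-d(y-u|x)\ge M(\theta-y+u)-M(\theta-y-u)\ge2g(u).$$

So under $D(\cdot|x)$ the mean of $X$ is at least $\int\phi g$. For any admissible $y$, its second moment under $D(\cdot|x)$ is at most $\Lambda V$.

Let $k=1$. Passing to $D(\cdot|z)$ changes the mean by at most $e\int|\phi|$, and $\int\phi g-e\int|\phi|=V$. It changes the second moment by at most $eV\le\bar gV$.

Let $k=0$. Since $\tau>0$, we have $\int_0^t(g-\tau)_+=2e$, and so $\int\phi g=V+4\tau e$. For $0<s<\tau$, each of the events $\{X>s\}$ and $\{X<-s\}$ says that $R$ lies in an open subinterval of $S$. By (H3), its probability changes by at most $2e$. Integrating over $s$, the mean changes by at most $4\tau e$ and the second moment by at most $4\tau^2e$. If $l$ is the length of $\{g>\tau\}$, then $2e\le\bar gl$ and $V\ge2\tau^2l$. Thus $4\tau^2e\le\bar gV$. □

**Proof of Lemma 2.** Translate so that $\theta(P^\circ)=0$. Write $d^\circ$ for the density of $P^\circ$ at $x$, and put $t'=(1-\eta)t$.

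*Perturbations.* For $e\ge0$, let $\chi_e$ be the odd function that vanishes outside $(-t,t)$ and satisfies

$$\chi_e(u)=\min\big\{\tfrac12[M(t'+u)-M(t'-u)],\ \phi_{t,e}(u)\big\},\qquad0<u<t.$$

By convexity the first entry lies in $[0,g_t(u)]$, so it equals $\chi_0(u)$. Let $\rho$ be the uniform density on $[s_-,-t]$ minus the uniform density on $[t,s_+]$. Put

$$w_e=\chi_e+\tfrac12\Big(\int_0^t\chi_e\Big)\rho\quad(k=0),\qquad w_e=\chi_e\quad(k=1).$$

Then $\int_Sw_e=0$, and $w_e\to0$ uniformly in $e$ and $y$ as $t\to0$. By the Cauchy–Schwarz inequality,

$$\int\chi_e^2\le V(t,e),\qquad\sup|w_e-\chi_e|^2\le CtV(t,e).\tag{A1}$$

Let $e_1\le e_2$. On $(0,t)$ we have $0\le\chi_{e_1}-\chi_{e_2}\le\phi_{t,e_1}-\phi_{t,e_2}$. For $k=1$, the right side is at most $e_2-e_1$. For $k=0$, we have $\int_0^t\phi_{t,e}=(\int_0^tg_t-2e)_+$, so $U:=\frac12\int_0^t(\chi_{e_1}-\chi_{e_2})\le e_2-e_1$. The primitive of $w_{e_1}-w_{e_2}$ then takes the values $0,U,-U,U,0$ at $s_-,-t,0,t,s_+$, and is monotone between these points. Thus, on $S$,

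$$\Big|\int_{s_-}^y(w_{e_1}-w_{e_2})\Big|\le e_2-e_1\quad(k=0),\qquad|w_{e_1}-w_{e_2}|\le e_2-e_1\quad(k=1).\tag{A2}$$

*The regular pair.* On $S$ define

$$\bar d(y)=\begin{cases}\Lambda-\frac12[M(t'+y)+M(t'-y)],&|y|<t,\\ d^\circ(y)+M(y)-M(|y|+t')-\sup|w_0-\chi_0|,&|y|\ge t.\end{cases}$$

Put $e(z)=\omega(m(x,z))/(1+\eta)$. Where $m(x,z)\le r$, let $d_\pm(\cdot|z)=\bar d\pm w_{e(z)}$ on $S$, and place the remaining mass as regularity requires. Elsewhere keep the conditional laws of $P^\circ$. Since $d^\circ$ is continuous at $0$ with value $\Lambda$, we have $\bar d\to d^\circ$ uniformly. For small $t$, the new densities are therefore bounded away from zero and have mass below one.

We check (H2) for $P_+$; the other case is symmetric. Note that $d^\circ+M\le\Lambda$. The function $d_+(y|x)+M(y-t')$ has the following form.

- On $(-t,t)$ it equals $\Lambda$.
- For $y\le-t$ it is $d^\circ(y)+M(y)$ plus a nonpositive constant. It is nondecreasing there and at most $\Lambda$.
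- For $y\ge t$ it is $d^\circ(y)+M(y)-[M(y+t')-M(y-t')]$ plus a nonpositive constant. It is nonincreasing there and at most $\Lambda$.

So (H2) holds with mode $t'$, where the density is continuous with value $\Lambda$.

Where $m(x,z)\le r$, (A2) gives (H3) with $\omega/(1+\eta)$. Elsewhere the difference in (H3) is at most $\lambda\omega(m(x,z))+o(1)$ with $\lambda<1$, and $\omega(m(x,z))\ge\omega(r)>0$. Hence $P_\pm$ are regular for small $t$.

The function $\xi$ equals $w_{e(z)}(y)/\bar d(y)$ when $m(x,z)\le r$ and $y\in S$, and vanishes otherwise. Since $\bar d\to\Lambda$ on $(-t,t)$ and $\bar d$ is bounded below on $S$, (A1) gives

$$\sigma^2\le(1+o(1))\,\mathbb EV(t,e(F))/\Lambda.$$

By (2), $V(t,e/(1+\eta))\le V((1+\eta)t,e)$. This proves (7).

*The smooth pair.* Let $\gamma=2$ and center $S$ at $0$. Extend $w_e$ by constants beyond $S$. Convolve it with a smooth even probability density supported in $[-\eta t/2,\eta t/2]$, obtained by rescaling a fixed one, and call the result $\tilde w_e$.

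Neither $w_e$ nor its primitive changes outside $[-2t,2t]$. So $\int_S\tilde w_e=0$, and (A2) is preserved. Also $\tilde w_0(y)=\kappa t'y$ near $[-t',t']$. Since $\sup|w_0|=O(t^2)$, the function $\tilde w_0''$ is bounded uniformly in $t$, and it vanishes outside $[-2t,2t]$.

Define $H$ by $H(0)=H'(0)=0$ and $H''=\kappa+|\tilde w_0''|$. Then $H(y)=\kappa y^2/2+O(t)$ uniformly on $S$. For all $z$ take

$$d_\pm(\cdot|z)=\bar d\pm\tilde w_{e(z)},\qquad\bar d=\Lambda-\sup|\tilde w_0|-H.$$

By the conditions of Theorem 1(iv), these functions are bounded away from zero and have mass below one for small $t$. Complete them outside $S$ as before. At $z=x$ they satisfy $d_\pm\le\Lambda$, $d_\pm''\le-\kappa$ and $d_\pm'(\pm t')=0$. Together with (A2), this puts both laws in $\mathcal P_{sm}$.

Convolution increases neither norm in (A1), and $\bar d\to\Lambda$ on $[-2t,2t]$. So (7) follows as before, by the triangle inequality in $L^2(dy/\bar d)$. When $k=0$ and $\omega(r)=Lr^b$ with $b\le1$, (A2) also gives the Hölder condition between any two covariate values, as assumed in [1]. □

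**Proof of Lemma 3.** The left side is at least the $\bar P^{\otimes n}$-expectation of $\min_\pm\prod_i(1\pm\xi_i)$. For $|u|\le\eta\le1/4$ we have $\log(1+u)\ge u-(1+\eta)u^2/2$. So the minimum is at least

$$\exp\Big(-\Big|\sum\xi_i\Big|-\frac{1+\eta}2\sum\xi_i^2\Big).$$

By Markov's inequality, $\sum\xi_i^2\le(1+\eta)n\sigma^2$ with probability at least $\eta/2$. The $\xi_i$ are centered, so by Chebyshev's inequality $|\sum\xi_i|>2\sqrt{n\sigma^2/\eta}$ with probability at most $\eta/4$. Restrict the expectation to the event where the first inequality holds and the second fails. □

**Proof of Proposition 1.** Drop the index $n$, and put $\mu=\sqrt\epsilon+\delta$ and $K_i=K(m_i/f)/(n\alpha(f))$. By Bernstein's inequality, (H6) and $\epsilon\to0$, outside events with summable probabilities,

$$\sum K_i\le C,\qquad\sum K_iv_iv_i^\top\succeq C'\,\mathrm{Id}.$$

Condition on such covariates. Put $\beta(q)=(Q(q),0)^\top$ and

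$$A(\beta)=\sum K_iv_i\mathbf 1_{R_i\le v_i^\top\beta},\qquad A_0(\beta)=\sum K_iv_iD(v_i^\top\beta|x),\qquad Z=A-A_0.$$

Take a small closed rectangle $\mathcal B$ containing $\beta(\mathcal Q)$ in its interior. For $\beta\in\mathcal B$ and $K_i>0$, the values $v_i^\top\beta$ then lie in a compact interval on which (H5) holds and $d(\cdot|x)$ is positive and Lipschitz. So on $\mathcal B$ the Jacobian of $A_0$ is bounded, Lipschitz and uniformly positive definite.

*Step 1: increments of $Z$.* Let $s=|\beta-\beta'|$. By (H5), $Z(\beta)$ has mean $O(\delta)$, and $Z(\beta)-Z(\beta')$ has mean $O(\delta s^k)$. Their coordinates have variances at most $C/(n\alpha(f))$ and $C(s+\delta s^k)/(n\alpha(f))$, respectively. All summands are bounded by $C/(n\alpha(f))$. Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,

$$|Z(\beta)|\le C\mu,\qquad|Z(\beta)-Z(\beta')|\le C\psi(|\beta-\beta'|)\tag{A3}$$

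for all points of a grid of mesh at most $1/n$ in $\mathcal B$.

The coordinates of $A$ and $A_0$ are nondecreasing in each coordinate of $\beta$. If $\beta^-\le\beta\le\beta^+$ are opposite corners of a grid cell, it follows that

$$|Z(\beta)-Z(\beta^-)|\le|Z(\beta^+)-Z(\beta^-)|+C/n\le C\psi(0),$$

because $1/n\le\epsilon$. So (A3) holds on all of $\mathcal B$.

*Step 2: localization.* Since $A_0(\beta(q))=q\sum K_iv_i$, the vector $A(\beta)-A_0(\beta(q))$ is a subgradient at $\beta$ of the convex function $\sum K_iL_q(R_i-v_i^\top\beta)$. For $|u|=C_1\mu$ with $C_1$ large,

$$u^\top[A(\beta(q)+u)-A_0(\beta(q))]\ge C'|u|^2-C\mu|u|>0.$$

By convexity, every minimizer satisfies $|u(q)|\le C_1\mu$, where $u(q)=\hat\beta(q)-\beta(q)$. This is the first claim.

*Step 3: increments of the error.* The conditional laws are continuous, so almost surely no nonvertical line contains three of the points $(m_i,R_i)$. At a minimizer, zero is a subgradient and at most two residuals vanish. Hence $|A(\hat\beta(q))-A_0(\beta(q))|\le C\epsilon$. With $\Phi(q,u)=A_0(\beta(q)+u)-A_0(\beta(q))$, this reads

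$$\Phi(q,u(q))=-Z(\hat\beta(q))+O(\epsilon).$$

The properties of the Jacobian give

$$|\Phi(q,u)-\Phi(q,u')|\ge C'|u-u'|,\qquad|\Phi(q,u')-\Phi(q',u')|\le C|u'|\,|q-q'|.$$

Put $s=|q-q'|$ and $U=|u(q)-u(q')|$. By (A3) and $\mu s\le\psi(s)$,

$$U\le C[\psi(Cs+U)+\mu s+\epsilon]\le C\psi(s)+C\sqrt{\epsilon U}+Ck\delta U.$$

For large $n$, the last two terms sum to at most $U/2+C\epsilon$. Hence $U\le C\psi(s)$. □

**Proof of Proposition 2.** Let $\mathcal H=[0,1/2]$ with the usual distance, $x=0$, $F$ uniform, and $K(s)=(1-s^2)_+$. Take

$$Q(q)=\log q-4\log(1-q),\qquad[q_-,q_+]=[1/4,3/4].$$

Then $\inf Q'''>0$ and $q_M=1/3$. Let $y_1=Q(1/2)$, and let $\Gamma$ be a smooth distribution function of a law on $[-1,1]$. For $z>0$ put

$$D(y|z)=(1-z)D(y|0)+z\,\Gamma\big((y-y_1)/z^2\big).$$

Its derivative in $z$ is bounded uniformly in $y$, so $b=1$. Take $f=n^{-1/10}$ and $h=f^{3/2}$. All the stated conditions hold, and the rates in (1) tend to zero.

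We keep the notation of the previous proof. Let $q=1/2\pm h$, let $u$ be a unit vector, and put $l(s)=u_1+u_2s$ and $\beta=(y_1,0)^\top+f^{7/4}u$. The variable $u^\top[A(\beta)-q\sum K_iv_i]$ has expectation

$$\int_0^1K(s)\,l(s)\,\big[D(y_1+f^{7/4}l(s)\,|\,fs)-q\big]\,ds.$$

Where $|l(s)|\ge f^{1/4}$, the bracket equals $\frac12fs\operatorname{sgn}l(s)+O(f^{3/2})$. Elsewhere the integrand is $O(f^{5/4})$. Uniformly in $u$, the expectation is therefore

$$\frac f2\int_0^1K(s)|l(s)|s\,ds+O(f^{5/4})\ge C'f.$$

Half-planes form a Vapnik–Chervonenkis class, and the supremum of the empirical process over a uniformly bounded VC class is bounded in mean [22, Theorems 2.6.7 and 2.14.1]. So the deviation from the expectation is $O_P(n^{-1/2}/f)=o_P(f)$, uniformly in $u$. By convexity, with probability tending to one, both values $\widehat Q(1/2\pm h)$ lie within $f^{7/4}$ of $y_1$. The estimated spacing at $1/2$ is then $o(h)$.

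Near $Q([0.27,0.40])$ we have $D(y|z)=(1-z)D(y|0)$ for small $z$, so Proposition 1 applies there with $k=1$. Since $\psi(2h)=o(h)$, the estimated spacing is at least $C'h$ whenever $|q-1/3|\le1/20$. Therefore $|\hat q-1/3|>1/20$ with probability tending to one. Proposition 1 with $k=0$ gives $\widehat{MR}-Q(\hat q)\to0$ in probability. So $\widehat{MR}$ stays bounded away from $\theta=Q(1/3)$ with probability tending to one. □
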